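# Constraint Lifting with Lie Brackets: When Smooth Static Feedback Can Keep an Entire Open Safe Set Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the open safe sets that a smooth, time-invariant state feedback can render forward invariant. The systems considered are smooth, affine in an unbounded input, and subject to bounded disturbances that need not be matched. The main result is that such a feedback exists if and only if one exists when all iterated Lie brackets of the input vector fields are treated as additional inputs. No rank, controllability, or boundary regularity condition is required. The corresponding statements for asymptotic stabilization and for compact safe sets are false. The proof reshapes a barrier function so that the set on which the inputs cannot affect it is wound into long helices.

Two necessary and sufficient boundary tests follow, both for drifts that are smooth up to the boundary. The first covers every bounded convex safe set when the input fields and their brackets span a constant subspace. The second covers bounded smooth sets when this span has constant dimension and its leaves have only definite tangencies with the boundary. An underactuated attitude problem illustrates the results.

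## I. Introduction

A safety specification prescribes a set of admissible states, but most controllers keep only a subset of it invariant. Portella Delgado and Goel [1] asked whether this loss can be avoided for constraints of higher relative degree. They showed that it can for a box and a fully actuated two-level system. Their method lifts the open box to an unbounded space, so that the feedback need not extend to the boundary. This raises a general question: for which systems and which open sets can a smooth static feedback keep the entire set invariant?

Control barrier functions (CBFs) [2] rest on Nagumo's condition [3]. Wherever all input vector fields are tangent to the boundary, the drift must not point outward. If it does, higher-order CBFs [4] shrink the set. Barrier Lyapunov functions [5] and state transformations [6] allow singular feedback, as in [1], and give sufficient conditions for triangular systems.

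Lie brackets of the input fields supply further directions of motion. The established ways of using them involve oscillatory inputs [7], time-varying feedback [8], or controller states [9]. For continuous static feedback, the principal results are negative. Brockett [10] showed that brackets cannot replace inputs in stabilization. Kvalheim and Koditschek [11] found a similar obstruction to strict invariance of precompact sets, and de Sa and Ames [12] found one for CBFs with compact safe sets.

This paper shows that, for invariance of an open set, brackets can replace inputs in every case. Table I summarizes the comparison.

| Method | Feedback | Use of input brackets | Result |
|---|---|---|---|
| CBF, higher-order CBF [2], [4] | Static | None | Invariance of a closed set, possibly reduced |
| Lifting and related designs [1], [5], [6] | Static | None | Sufficient conditions for triangular systems |
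| Oscillatory designs [7]–[9] | Open-loop, time-varying, or dynamic | Yes | Approximation of motions, stabilization |
| This paper | Smooth and static | Yes | Necessary and sufficient conditions for open sets |

*Table I. Comparison with existing methods.*

There are three contributions. First, Theorem 1 proves the equivalence between inputs and brackets for every smooth control-affine system with unbounded inputs and every open set. Second, Theorems 2 and 3 give exact boundary tests in the two settings described in the abstract. In the convex setting without disturbances, one smooth feedback exists as soon as each initial state can be kept safe in open loop. Third, Corollary 2 carries the convex test to arbitrary relative degree, provided the added levels are unconstrained.

Several ingredients are classical. The passage from a function to a feedback follows Artstein [13], and the reverse passage uses a theorem of Angeli and Sontag [14]. Corrugation is a standard device in the h-principle [15], whose known applications include maps transverse to bracket-generating distributions [16], [17]. The helices come from a contact Hamiltonian flow [18]. Treating the directly actuated states as controls goes back to Goh [19]. That bounded flows in three dimensions need not have equilibria was shown in [20], [21].

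Section II states the problem and constructs two auxiliary functions. Section III proves the main result. Section IV derives the boundary tests, Section V applies them to attitude control, and Section VI concludes.

## II. Problem Formulation and Preliminaries

### A. Notation

Smooth means $C^\infty$. Covectors are identified with vectors. For vector fields $X,X_1,X_2$ and a function $V$,
$$XV\triangleq \mathrm dV\cdot X,\qquad [X_1,X_2]V\triangleq X_1X_2V-X_2X_1V.$$
If $\mathcal G$ is a family of vector fields, then $x$ is a *$\mathcal G$-critical point* of $V$ if $XV(x)=0$ for all $X\in\mathcal G$. A continuous function from an open set to $[0,\infty)$ is *proper* if its sublevel sets are compact.

### B. System Description

Let the safe set $\mathcal S\subset\mathbb R^n$ be open and nonempty, and consider
$$\dot x=f(x,w)+\sum_{i=1}^m u_i\,g_i(x).\tag{1}$$
The maps $f:\mathcal S\times\mathbb R^q\to\mathbb R^n$ and $g_i:\mathcal S\to\mathbb R^n$ are smooth. The input $u\in\mathbb R^m$ is unrestricted. The disturbance $w$ is measurable and takes values in a nonempty compact set $\mathcal D\subset\mathbb R^q$.

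**Definition II.1.** The set $\mathcal S$ is *forward invariant* for $\dot x=F(x,w)$ if, for every initial state in $\mathcal S$ and every disturbance, the solution exists in $\mathcal S$ for all $t\ge0$. It is *enforceable* if some smooth $k:\mathcal S\to\mathbb R^m$ makes it forward invariant for (1) with $u=k(x)$.

Let $\mathcal G_0\triangleq\{g_1,\dots,g_m\}$. Let $\mathcal L$ consist of these fields and all their iterated brackets, and let $\mathcal L(x)$ be the span of their values at $x$. The drift does not enter $\mathcal L$. Define
$$H(x,p)\triangleq\max\Big\{0,\ \max_{w\in\mathcal D}p\cdot f(x,w)\Big\}.$$
The function $H$ is continuous, and it is subadditive and positively homogeneous in $p$. The expression $H(x,\mathrm dV(x))$ is abbreviated to $H(x,\mathrm dV)$.

### C. Conservatism of Closed-Set Conditions

Consider the nonholonomic integrator with drift,
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=1+x_1u_2-x_2u_1.\tag{2}$$
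No feedback gives (2) an equilibrium. By Brouwer's theorem, a nonempty compact convex forward invariant set of a locally Lipschitz vector field contains an equilibrium. Hence no locally Lipschitz feedback keeps a closed ball invariant, although (2) becomes fully actuated when $[g_1,g_2]$ is added as an input.

The usual barriers for the open unit ball also fail. For any function of $|x|^2$, the $x_3$-axis consists of $\mathcal G_0$-critical points, and the drift traverses it in finite time. Theorem 1 shows that the open ball is nevertheless enforceable.

### D. Lifting and Associated Functions

**Definition II.2.** A *lifting function* on an open set is a smooth proper function on that set.

Every open subset of a Euclidean space has a lifting function.

The first construction assembles a lifting function from approximations on compact sets. Fix a smooth step $\sigma:\mathbb R\to[0,1]$ with $\sigma=0$ on $(-\infty,\frac13]$, $\sigma=1$ on $[\frac23,\infty)$, and $0\le\sigma'\le4$.

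**Proposition II.1.** Let $V$ be continuous and proper on an open set. For $j=0,1,\dots$, let $W_j$ be smooth near $K_j\triangleq\{V\le j+1\}$, with $|W_j-V|<\frac14$ on $K_j$. Then
$$W\triangleq j+\sigma(W_j-j)\quad\text{on }\{j\le V\le j+1\}$$
defines a lifting function. Wherever $\mathrm dW\ne0$, there are $j$ and $c\in(0,4]$ such that $j+\frac1{12}\le V\le j+\frac{11}{12}$ and $\mathrm dW=c\,\mathrm dW_j$.

*Proof.* The function $W$ equals $j$ on the open set $\{|V-j|<\frac1{12}\}$, so it is well defined and smooth. It is proper because $|W-V|\le1$. The last statement follows from the chain rule. ∎

The second construction concentrates the differential of a function on disjoint sets.

**Proposition II.2.** Let $V$ be smooth on an open set $\Omega$. Let the open sets $U_0,\dots,U_J\subset\Omega$ cover a compact set $K$, and let $M_0,\dots,M_J>0$ satisfy $\sum_jM_j^{-1}<1$. Then there are compact sets $C_j\subset U_j$ with the following property. For each $\ell\in(0,1]$, there are smooth functions $V_\ell:\Omega\to\mathbb R$ and $m_j:\Omega\to[0,M_j]$ such that the supports of the $m_j$ are pairwise disjoint, $\operatorname{supp}m_j\subset C_j$, and, uniformly on $K$,
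$$V_\ell=V+O(\ell),\qquad \mathrm dV_\ell=\Big(\sum_jm_j\Big)\mathrm dV+O(\ell).\tag{3}$$

*Proof.* Take smooth $\theta_j:\Omega\to[0,1]$ with compact supports $C_j\subset U_j$ and $\sum_j\theta_j=1$ on $K$. Since $\sum_jM_j^{-1}<1$, there are smooth $1$-periodic functions $\beta_j:\mathbb R\to[0,M_j]$ with mean one and pairwise disjoint supports. Set
$$V_\ell\triangleq V+\ell\sum_j\theta_j\int_0^{V/\ell}(\beta_j(t)-1)\,\mathrm dt,\qquad m_j\triangleq\theta_j\,\beta_j(V/\ell).$$
The integrals are periodic in their upper limit and hence bounded. Differentiation gives (3). ∎

## III. Controller Synthesis

This section relates feedback laws to lifting functions and then removes the brackets one at a time.

### A. State Transformation

The following result is proved in [14]. Suppose that $\dot z=\tilde F(z,w)$ is locally Lipschitz and forward complete on $\mathbb R^N$, with $w$ in a compact set. Then there is a smooth proper $\tilde V:\mathbb R^N\to[0,\infty)$ with $\mathrm d\tilde V\cdot\tilde F\le\tilde V$ for all $z$ and $w$. Lifting the state by one dimension transfers this result to any open set.

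**Proposition III.1.** Let $F$ be smooth, and let $\mathcal S$ be forward invariant for $\dot x=F(x,w)$. Then some lifting function $V$ satisfies $\mathrm dV\cdot F\le1$ on $\mathcal S\times\mathcal D$.

*Proof.* Take a lifting function $\varrho$ on $\mathcal S$ and a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$. Define
$$\tilde F(x,z,w)\triangleq\chi(z-\varrho(x))\,\big(F(x,w),\ \mathrm d\varrho(x)\cdot F(x,w)\big).$$
The set $\{(x,z):x\in\mathcal S,\ |z-\varrho(x)|\le1\}$ is closed in $\mathbb R^{n+1}$, so $\tilde F$ extends smoothly by zero. Along its solutions, $z-\varrho(x)$ is constant. Each solution is therefore stationary or projects to a linearly reparametrized solution of $\dot x=F$. Thus $\tilde F$ is forward complete, and $V(x)\triangleq\log\big(1+\tilde V(x,\varrho(x))\big)$ has the required properties. ∎

### B. Control Law

**Proposition III.2.** Let $W$ be a lifting function on $\mathcal S$, and let $H(x,\mathrm dW)<c$ at all its $\mathcal G_0$-critical points. Then there is a smooth $\gamma:\mathcal S\to[0,\infty)$ such that
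$$u_i=-\gamma(x)\,g_iW(x),\qquad i=1,\dots,m,\tag{4}$$
gives $\dot W<c$ on $\mathcal S\times\mathcal D$. In particular, $\mathcal S$ is enforceable.

*Proof.* Each point has a neighborhood on which $H(x,\mathrm dW)-\gamma\sum_i(g_iW)^2<c$ for some constant $\gamma\ge0$. This inequality is affine in $\gamma$, so a partition of unity gives a global smooth gain. On every bounded time interval, a closed-loop solution then stays in a compact sublevel set of $W$. ∎

### C. Removal of One Lie Bracket

Throughout this subsection, $K\subset\mathcal S$ is compact, $\mathcal G$ is a finite family of smooth vector fields, $X_1,X_2\in\mathcal G$, and $Z\triangleq[X_1,X_2]$. For $a>0$ and smooth $V:\mathcal S\to\mathbb R$, define the compact set
$$\mathcal B_a(V)\triangleq\{x\in K:\ x\text{ is }\mathcal G\text{-critical for }V,\ H(x,\mathrm dV)\ge a\}.$$
If $ZV\ne0$ on $\mathcal B_a(V)$, then adding $Z$ to $\mathcal G$ would make this set empty. The aim is to obtain the same effect by changing $V$.

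The first step makes the relevant critical points nondegenerate. Let $\mathsf Q(V)$ be the $2\times2$ matrix with entries $X_iX_jV$.

**Proposition III.3.** Let $0<a<a'$ and $\delta>0$, and suppose that $ZV\ne0$ on $\mathcal B_a(V)$. Then there is a smooth $W$, with $|W-V|<\delta$ on $K$, such that $ZW\neq0$ and $\det\mathsf Q(W)\ne0$ on $\mathcal B_{a'}(W)$.

*Proof.* The construction below gives a function $W$ such that $ZW\ne0$ and $X_1,X_2$ are linearly independent on $\mathcal B_{a'}(W)$. If $X_1,X_2$ are already independent on $\mathcal B_a(V)$, it also gives $\det\mathsf Q(W)\ne0$ on $\mathcal B_{a'}(W)$. Applying it twice, with an intermediate level and tolerance $\delta/2$, proves the proposition.

*Step 1: local phases.* For each $x_0\in\mathcal B_a(V)$, choose $e\in\{1,2\}$ and smooth functions $\varphi_1,\dots,\varphi_e$ such that $P\triangleq[X_i\varphi_l]_{i,l\le e}$ is nonsingular at $x_0$, as follows.

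If $X_1,X_2$ are independent at $x_0$, take $e=2$ and two linear functions.

Otherwise, take $e=1$. Since $Z(x_0)\ne0$, the two fields do not both vanish at $x_0$. After relabeling them locally, $X_1(x_0)\ne0$ and $X_2(x_0)=\lambda X_1(x_0)$. Choose a linear function $\tau$ with $X_1\tau(x_0)=1$, and set
$$\varphi_1\triangleq(X_1\tau)(X_2V)-(X_2\tau)(X_1V).$$
This function vanishes wherever $X_1,X_2$ are dependent. At $x_0$,
$$X_1\varphi_1=X_1X_2V-\lambda X_1X_1V=ZV\ne0.$$

In both cases, let $\Pi$ be the projection of covectors, along the span of the $\mathrm d\varphi_l$, onto the annihilator of $X_1,\dots,X_e$. At $x_0$, $\Pi\,\mathrm dV=\mathrm dV$. Hence $x_0$ has a neighborhood on which
$$\det P\ne0,\qquad(\Pi\,\mathrm dV)\cdot Z\ne0.\tag{5}$$
Cover $\mathcal B_a(V)$ by finitely many such neighborhoods $U_1,\dots,U_J$, with phases $\varphi_{jl}$. Put $U_0\triangleq\mathcal S\setminus\mathcal B_a(V)$.

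*Step 2: corrugation.* Apply Proposition II.2 with $1<M_0<a'/a$ and sufficiently large $M_1,\dots,M_J$. For $j\ge1$, fix a compact neighborhood $C_j'\subset U_j$ of $C_j$.

Given $\ell$, choose smooth cutoffs $\chi_j$, $j\ge1$, that are supported in $C_j'$ and equal one near $\operatorname{supp}m_j$. Their supports are taken disjoint from each other and from $\operatorname{supp}m_0$. Define
$$W\triangleq V_\ell+\varepsilon A\sum_{j\ge1}\chi_j\sum_l\sin(\varphi_{jl}/\varepsilon).$$
The constants are chosen in the order $A,\ell,\varepsilon$. If $\varepsilon$ is small enough in terms of $A$ and $\ell$, then, on $K$, $|W-V|\le C\ell$ and
$$\mathrm dW=\Big(\sum_{j\geq0}m_j\Big)\mathrm dV+A\sum_{j\ge1}\chi_j\sum_l\cos(\varphi_{jl}/\varepsilon)\,\mathrm d\varphi_{jl}+r,\qquad|r|\le C\ell,\tag{6}$$
where $C$ is independent of $A,\ell,\varepsilon$.

*Step 3: points outside the cutoffs.* For small $\ell$, every point of $\mathcal B_{a'}(W)$ lies in some $\operatorname{supp}\chi_j$. Otherwise, along a sequence $\ell\to0$, there are points of $\mathcal B_{a'}(W)$ at which $\mathrm dW=m_0\,\mathrm dV+r$. Pass to limits $x\to x_*$ and $m_0(x)\to m_*\le M_0$. Then
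$$m_*H(x_*,\mathrm dV)\ge a',\qquad m_*XV(x_*)=0\quad\text{for all }X\in\mathcal G.$$
Thus $m_*>0$, which implies $x_*\in C_0\subset U_0$. The same relations imply $x_*\in\mathcal B_a(V)$, a contradiction.

*Step 4: points inside a cutoff.* Let $x\in\mathcal B_{a'}(W)\cap\operatorname{supp}\chi_j$. Since $\mathrm dW$ annihilates $X_1$ and $X_2$, applying $\Pi$ to (6) gives
$$\mathrm dW=m_j\,\Pi\,\mathrm dV+O(\ell).$$
Because $H(x,\mathrm dW)\ge a'$, the number $m_j(x)$ has a positive lower bound that is uniform for small $\ell$. By (5) and compactness of $C_j'$, it follows that $ZW(x)\ne0$ for small $\ell$. Moreover, $\chi_j=1$ near $x$.

Evaluating (6) on $X_1,\dots,X_e$ and inverting $P$ shows that $A|\cos(\varphi_{jl}(x)/\varepsilon)|$ is bounded independently of $A,\ell,\varepsilon$. Choose $A$ so large that these cosines have absolute value at most $\frac12$.

If $e=1$, then $\varphi_{j1}(x)\ne0$, so $X_1,X_2$ are independent at $x$. If $e=2$, they are independent by (5). In that case, as $\varepsilon\to0$ with $A$ and $\ell$ fixed,
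$$\mathsf Q(W)=-\frac A\varepsilon\,P\,\operatorname{diag}_l\big(\sin(\varphi_{jl}/\varepsilon)\big)\,P^{\mathrm T}+O(1).$$
Both sines have absolute value at least $\sqrt3/2$, so this matrix is nonsingular for small $\varepsilon$. If $X_1,X_2$ are independent on $\mathcal B_a(V)$, only the case $e=2$ occurs. ∎

The second step uses a model on $\mathbb R^2\times\mathbb R$ with coordinates $(\xi,\zeta)$. Define
$$Y_1\triangleq\partial_{\xi_1}-\tfrac{\xi_2}2\partial_\zeta,\qquad Y_2\triangleq\partial_{\xi_2}+\tfrac{\xi_1}2\partial_\zeta,\qquad\alpha\triangleq \mathrm d\zeta+\tfrac12(\xi_2\,\mathrm d\xi_1-\xi_1\,\mathrm d\xi_2).$$
The fields $Y_1,Y_2$ span $\ker\alpha$. The line $\{\xi=0\}$ is called the *axis*.

**Proposition III.4.** For every $\nu>0$, there is a smooth family of diffeomorphisms $\Phi_s$ of $\mathbb R^3$, $s\in[0,1]$, with the following properties.

1. The map $\Phi_s$ is the identity when $s=0$ and on $\{|\xi|\ge2\}$. It commutes with translation of $\zeta$ by $2\pi/\nu$.
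2. $\Phi_s^*\alpha=c_s\alpha$ for a positive function $c_s$.
3. If $\Phi_s(\xi,\zeta)$ lies on the axis, then $c_s(\xi,\zeta)=(1+\nu|\xi|^2/2)^{-1}$. If also $s=1$, then $|\xi|=1$.

The proof is in Appendix A. The next proposition inserts this model along the nondegenerate critical points.

**Proposition III.5.** Let $a,\delta>0$, and suppose that $ZV\ne0$ and $\det\mathsf Q(V)\ne0$ on $\mathcal B_a(V)$. Then there is a smooth $W$ with $|W-V|<\delta$ and $\mathcal B_a(W)=\varnothing$.

*Proof.* Write $\mathcal B\triangleq\mathcal B_a(V)$, and assume that it is nonempty. Choose $\nu$ such that
$$\max_{x\in\mathcal B}H(x,\mathrm dV)<a(1+\nu/2).\tag{7}$$

*Step 1: tube coordinates.* Work in a neighborhood of $\mathcal B$ on which $ZV\ne0$ and $\det\mathsf Q(V)\ne0$. There, $\Sigma\triangleq\{X_1V=X_2V=0\}$ is a submanifold of codimension two. It contains $\mathcal B$ and is transverse to the span of $X_1,X_2$.

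Set $E_1\triangleq X_1$ and $E_2\triangleq X_2/(ZV)$. On $\Sigma$, the matrix $[E_iE_jV]$ is nonsingular and $[E_1,E_2]V=1$. The map
$$(\bar x,y)\mapsto\exp(y_1E_1+y_2E_2)\,\bar x$$
defines tubular coordinates for $\bar x$ in a relatively compact neighborhood $\Sigma_0$ of $\mathcal B$ in $\Sigma$ and for small $y\in\mathbb R^2$. Define
$$z(\bar x,y)\triangleq V(\bar x),\qquad M_{\bar x}(\xi,\zeta)\triangleq\zeta+\tfrac12\sum_{i,j}\xi_i\xi_j\,E_iE_jV(\bar x).$$
Appendix B shows that
$$E_1z=-\tfrac{y_2}2+O(|y|^2),\qquad E_2z=\tfrac{y_1}2+O(|y|^2),\qquad \mathrm dz=\mathrm dV+O(|y|),\tag{8}$$
$$E_iV=\sum_jy_jE_jE_iV(\bar x)+O(|y|^2),\qquad Y_iM_{\bar x}=\sum_j\xi_jE_jE_iV(\bar x).\tag{9}$$
In particular, $Y_1M_{\bar x}$ and $Y_2M_{\bar x}$ vanish together only on the axis, where $\mathrm dM_{\bar x}=\alpha$.

*Step 2: modification.* Take a smooth, compactly supported $s:\Sigma_0\to[0,1]$ with $s=1$ on $\mathcal B$. Put
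$$N_{\bar x}\triangleq M_{\bar x}\circ\Phi_{s(\bar x)},\qquad W_\varepsilon\triangleq V+\varepsilon^2\,(N_{\bar x}-M_{\bar x})(y/\varepsilon,\ z/\varepsilon^2).$$
The difference $N_{\bar x}-M_{\bar x}$ is smooth in $(\bar x,\xi,\zeta)$, periodic in $\zeta$, and compactly supported in $(\bar x,\xi)$. It is therefore bounded together with its derivatives.

For small $\varepsilon$, the modification is supported in the compact tube $\{\bar x\in\operatorname{supp}s,\ |y|\le2\varepsilon\}$. Extend $W_\varepsilon$ by $V$ outside this tube. Then $W_\varepsilon$ is smooth and $W_\varepsilon-V=O(\varepsilon^2)$. Since $E_i=\partial_{y_i}+O(|y|)$, the chain rule and (8), (9) give, uniformly on the tube,
$$E_iW_\varepsilon=\varepsilon\,Y_iN_{\bar x}+O(\varepsilon^2),\qquad \mathrm dW_\varepsilon=(\partial_\zeta N_{\bar x})\,\mathrm dV+O(\varepsilon).\tag{10}$$
Here the derivatives of $N_{\bar x}$ are evaluated at $(y/\varepsilon,z/\varepsilon^2)$.

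*Step 3: critical points.* Suppose that $x_\varepsilon\in\mathcal B_a(W_\varepsilon)$ along a sequence $\varepsilon\to0$. These points lie in the tubes, because the tubes contain $\mathcal B$ and $W_\varepsilon=V$ outside them. Pass to a subsequence on which $x_\varepsilon\to\bar x\in K\cap\Sigma_0$, $y/\varepsilon\to\xi$, and $z/\varepsilon^2\to\zeta$ modulo $2\pi/\nu$.

By (10), $Y_1N_{\bar x}=Y_2N_{\bar x}=0$ at $(\xi,\zeta)$. Since $\Phi_{s(\bar x)}$ preserves $\ker\alpha$, it maps $(\xi,\zeta)$ to the axis. Consequently, at $(\xi,\zeta)$,
$$\mathrm dN_{\bar x}=c\,\alpha,\qquad c=(1+\nu|\xi|^2/2)^{-1}\in(0,1].$$
The second formula in (10) now gives $\mathrm dW_\varepsilon(x_\varepsilon)\to c\,\mathrm dV(\bar x)$.

Thus $\bar x$ is $\mathcal G$-critical for $V$, and $c\,H(\bar x,\mathrm dV)\ge a$. It follows that $\bar x\in\mathcal B$, so $s(\bar x)=1$ and $|\xi|=1$. Hence $H(\bar x,\mathrm dV)\ge a(1+\nu/2)$, contrary to (7). Any sufficiently small $\varepsilon$ therefore gives the required function. ∎

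### D. Invariance Analysis

**Proposition III.6.** Let $V$ be smooth on $\mathcal S$, with $H(x,\mathrm dV)\le1$ at all its $\mathcal L$-critical points. Let $K\subset\mathcal S$ be compact. Then there is a smooth $W$, with $|W-V|<\frac14$ on $K$, such that $H(x,\mathrm dW)<2$ at all $\mathcal G_0$-critical points of $W$ in $K$.

*Proof.* The open sets $\{XV\ne0\}$, $X\in\mathcal L$, cover the compact set $\{x\in K:H(x,\mathrm dV)\ge\frac32\}$. Choose a finite subcover. Its fields belong to the last member of a chain $\mathcal G_0\subset\dots\subset\mathcal G_N$, in which each family is obtained by adding one bracket of two members of the preceding family. Thus $H(x,\mathrm dV)<\frac32$ at all $\mathcal G_N$-critical points in $K$.

Apply Propositions III.3 and III.5 with $\mathcal G=\mathcal G_{N-1}$, then with $\mathcal G=\mathcal G_{N-2}$, and so on. Each pair of applications removes one bracket, at the cost of an arbitrarily small increase of the level and an arbitrarily small change of the function on $K$. The result follows after $N$ steps. ∎

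**Theorem 1 (Brackets act as inputs).** For the system (1) and any open set $\mathcal S$, the following statements are equivalent.

1. The set $\mathcal S$ is enforceable.
2. There is a smooth vector field $Y$ on $\mathcal S$, with $Y(x)\in\mathcal L(x)$ for all $x$, such that $\mathcal S$ is forward invariant for $\dot x=f(x,w)+Y(x)$.
3. There is a lifting function $V$ on $\mathcal S$ such that $H(x,\mathrm dV)$ is bounded on the set of its $\mathcal L$-critical points.

*Proof.* Statement 1 implies statement 2, with $Y=\sum_ik_ig_i$.

Given statement 2, Proposition III.1 provides a lifting function with $\mathrm dV\cdot(f+Y)\le1$. At its $\mathcal L$-critical points, $YV=0$ and hence $H(x,\mathrm dV)\le1$. This is statement 3.

Given statement 3, scale $V$ so that the bound is at most one. Apply Proposition III.6 on each set $\{V\le j+1\}$, and assemble the resulting functions $W_j$ by Proposition II.1. At a $\mathcal G_0$-critical point of the resulting lifting function $W$, either $\mathrm dW=0$ or $\mathrm dW=c\,\mathrm dW_j$ with $0<c\le4$. In the second case, the point is also $\mathcal G_0$-critical for $W_j$. In both cases, $H(x,\mathrm dW)<8$. By Proposition III.2, the control law (4) enforces $\mathcal S$. ∎

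**Corollary 1.**

1. For a given drift, enforceability depends on the input fields only through the spaces $\mathcal L(x)$.
2. If $f(x,w)\in\mathcal L(x)$ on $\mathcal S\times\mathcal D$, then $\mathcal S$ is enforceable. In particular, every open subset of $\mathbb R^3$ is enforceable for (2).
3. If $\mathcal S$ is enforceable, the feedback can be chosen to agree with any given smooth feedback on any given compact subset of $\mathcal S$.

*Proof.* The first claim follows from statement 2 of Theorem 1. For the second, every lifting function satisfies statement 3. For the third, interpolate between the given feedback and (4) with a compactly supported cutoff. Then $\dot W$ remains bounded above. ∎

**Remark 1.** The third claim preserves any local asymptotic stability that a nominal smooth controller provides. Convergence to an equilibrium cannot be added to Theorem 1, since (2) has no equilibrium.

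## IV. Exact Boundary Tests

This section replaces the search for a lifting function by a condition on the boundary.

### A. Convex Safe Sets

**Assumption 1.** The set $\mathcal S$ is bounded and convex, $f$ is smooth for $x$ in a neighborhood of $\overline{\mathcal S}$, and $\mathcal L(x)$ equals a fixed subspace $\mathcal E$ for all $x\in\mathcal S$.

A nonzero vector $p$ is an *outer normal* at $x\in\partial\mathcal S$ if $p\cdot x'\le p\cdot x$ for all $x'\in\mathcal S$.

**Theorem 2.** Under Assumption 1, the set $\mathcal S$ is enforceable if and only if
$$\min_{x'\in\overline{\mathcal S}\cap(x+\mathcal E)}\ \max_{w\in\mathcal D}\ p\cdot f(x',w)\le0\tag{11}$$
for every $x\in\partial\mathcal S$ and every outer normal $p$ at $x$ that is orthogonal to $\mathcal E$.

If $\mathcal D$ is a single point, these conditions hold if and only if each initial state in $\mathcal S$ can be kept in $\mathcal S$ for all time by some locally integrable open-loop input.

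*Proof.* Let $\pi$ be the orthogonal projection onto $\mathcal E^\perp$. For every input, $\pi\dot x=\pi f(x,w)$. Let $L>0$ bound $|f|$ on $\overline{\mathcal S}\times\mathcal D$.

*Necessity.* Suppose that (11) fails at $(x_0,p)$. By compactness, there are $\delta,r>0$ such that $\max_wp\cdot f(x,w)>2\delta$ whenever $x\in\overline{\mathcal S}$ and $|\pi(x-x_0)|\le r$. Put $t_*\triangleq r/(2L)$, and choose $x(0)\in\mathcal S$ with
$$|x(0)-x_0|<r/2,\qquad p\cdot(x_0-x(0))<\delta t_*.$$
Any solution that stays in $\mathcal S$ satisfies $|\pi(x(t)-x_0)|\le r$ on $[0,t_*]$.

Suppose that a feedback enforces $\mathcal S$. Choose a value of $w$ with $p\cdot f>2\delta$, hold it until $p\cdot f$ falls to $\delta$, and then choose again. The switching times cannot accumulate in $[0,t_*]$. Indeed, the disturbance could then be extended measurably past the accumulation time, and the solution would be continuous there. Uniform continuity of $f$ would exclude a change of size $\delta$ on each holding interval.

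Hence $p\cdot\dot x\ge\delta$ almost everywhere on $[0,t_*]$, so $p\cdot x(t_*)>p\cdot x_0$, a contradiction. If $\mathcal D$ is a single point, no switching is needed, and the argument applies to every open-loop input.

*Sufficiency.* If $\mathcal E=\mathbb R^n$, apply Corollary 1. Otherwise, translate so that $0\in\mathcal S$, write $x=(b,v)\in\mathcal E^\perp\times\mathcal E$, and let $\mathcal P\triangleq\pi\mathcal S$.

*Step 1: a nonsmooth barrier on $\mathcal P$.* Let $\lambda$ be the Minkowski gauge of $\mathcal P$. The function $\mu\triangleq-\log(1-\lambda)$ is convex and proper on $\mathcal P$, and $\partial\mu=\partial\lambda/(1-\lambda)$. The subgradients of $\lambda$ are uniformly bounded.

Let $b\in\mathcal P\setminus\{0\}$ and $p\in\partial\lambda(b)$. Then $p$ is an outer normal to $\mathcal P$ at $b/\lambda(b)$. Since $\overline{\mathcal P}=\pi\overline{\mathcal S}$, condition (11) gives $x'\in\overline{\mathcal S}$ with $\pi x'=b/\lambda(b)$ and $H(x',p)=0$. The point $\lambda(b)x'$ lies in $\mathcal S$ and projects to $b$. Since $f$ is Lipschitz,
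$$H(\lambda(b)x',p)=O(1-\lambda(b)),$$
uniformly in $b$ and $p$. For $b=0$, use the point $x=0$. Consequently, for some constant $C$, the open set
$$\mathcal A\triangleq\{(b,p)\in\mathcal P\times\mathcal E^\perp:\ H((b,v),p)<C\text{ for some }v\text{ with }(b,v)\in\mathcal S\}$$
contains the graph of $\partial\mu$.

*Step 2: local choices of $v$.* Fix $K_j\triangleq\{\mu\le j+1\}$. Mollifications of $\mu$ are convex and uniformly Lipschitz near $K_j$, and they converge uniformly there. Every limit point of the graphs of their gradients over $K_j$ therefore lies in the graph of $\partial\mu$. Thus some mollification $\mu_j$ satisfies $|\mu_j-\mu|<\frac18$ and $(b,\mathrm d\mu_j(b))\in\mathcal A$ on $K_j$.

Each point of $K_j$ has a neighborhood on which a constant $v$ satisfies
$$(b,v)\in\mathcal S,\qquad H((b,v),\mathrm d\mu_j(b))<C.\tag{12}$$
Triangulate $\mathcal E^\perp$ so finely that each open vertex star of the barycentric subdivision that meets $K_j$ lies in one such neighborhood. Stars of barycenters of distinct simplices of the same dimension are disjoint. Grouping these stars by dimension gives open sets $U_0,\dots,U_n$ that cover $K_j$, some possibly empty. On each $U_i$, a locally constant function $v_{ji}$ satisfies (12).

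Apply Proposition II.2 to $\mu_j$ with all $M_i=n+2$ and small $\ell$. This gives a function $W_j$, with $|W_j-\mu|<\frac14$ on $K_j$, and weights $m_{ji}$ with pairwise disjoint supports. By (3) and (12),
$$H((b,v),\mathrm dW_j(b))\le(n+2)C+1\tag{13}$$
for $b\in K_j$ and $(b,v)\in\mathcal S$, provided that $v=v_{ji}(b)$ whenever $b\in\operatorname{supp}m_{ji}$.

*Step 3: a global choice of $v$.* The compact sets
$$\operatorname{supp}m_{ji}\cap\{j+\tfrac1{12}\le\mu\le j+\tfrac{11}{12}\}$$
are pairwise disjoint and form a locally finite family in $\mathcal P$. The sections of $\mathcal S$ are convex. A partition of unity therefore gives a smooth $\kappa:\mathcal P\to\mathcal E$, with graph in $\mathcal S$, that equals $v_{ji}$ on each of these sets.

Assemble the $W_j$ into a lifting function $W$ on $\mathcal P$ by Proposition II.1. By (13), the function $H((b,\kappa(b)),\mathrm dW(b))$ is bounded on $\mathcal P$.

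*Step 4: a lifting function on $\mathcal S$.* Let $h_{\mathcal S}$ be the support function of $\mathcal S$, and define
$$\varrho(x)\triangleq\int_{\mathbb R^n}e^{p\cdot x-h_{\mathcal S}(p)}\,\mathrm dp.$$
This function is smooth on $\mathcal S$ and has a positive definite Hessian. At a boundary point, the exponent is Lipschitz in $p$ and vanishes on a ray, so the integral diverges. By Fatou's lemma, $\varrho$ is proper. Set
$$V(b,v)\triangleq W(b)+\varrho(b,v)-\varrho(b,\kappa(b))-\partial_v\varrho(b,\kappa(b))\cdot(v-\kappa(b)).$$
Convexity gives $V\ge W$. On a sublevel set of $V$, the variable $b$ therefore stays in a compact subset of $\mathcal P$, and then $\varrho$ is bounded. Thus $V$ is a lifting function.

By strict convexity in $v$, the $\mathcal L$-critical points of $V$ are exactly the points $(b,\kappa(b))$. At these points, $\mathrm dV=\mathrm dW$. Statement 3 of Theorem 1 holds, so $\mathcal S$ is enforceable. The resulting feedback also supplies the open-loop inputs in the last claim. ∎

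**Remark 2.** Condition (11) weakens Nagumo's condition in two ways. Only normals that annihilate every input field and every bracket are tested. In addition, the inequality is required at one point of each section $\overline{\mathcal S}\cap(x+\mathcal E)$, rather than at all of them.

### B. Smooth Safe Sets

The next test allows nonconvex sets and nonconstant spaces $\mathcal L(x)$.

**Assumption 2.** The maps $f$, $g_i$, and $h$ are smooth for $x\in\mathbb R^n$, the set $\mathcal S=\{h>0\}$ is bounded, and $\mathrm dh\ne0$ on $\partial\mathcal S$. Near $\partial\mathcal S$, the spaces $\mathcal L(x)$ have constant dimension, so they are tangent to a foliation. At each point of
$$\mathcal T\triangleq\{x\in\partial\mathcal S:\ x\text{ is }\mathcal L\text{-critical for }h\},$$
the Hessian of $h$ along the leaf is positive or negative definite.

**Theorem 3.** Under Assumption 2, the set $\mathcal S$ is enforceable if and only if $\mathrm dh\cdot f\ge0$ on $\mathcal T\times\mathcal D$.

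*Proof.* By Frobenius' theorem and the Morse lemma with parameters, each point of $\mathcal T$ is the origin of coordinates $(b,v)$ in which the leaves are the level sets of $b$ and
$$h=h_0(b)\pm|v|^2,\qquad \mathrm dh_0\ne0.$$
The $\mathcal L$-critical points in this chart are those with $v=0$.

Suppose that the inequality holds. It holds on $\{v=0,\ h_0=0\}$, so $\mathrm dh\cdot f\ge-Ch$ on $\{v=0,\ h_0>0\}$ in a smaller chart. Finitely many such charts cover $\mathcal T$, and the remaining $\mathcal L$-critical points in $\mathcal S$ form a compact set. Hence $V\triangleq\log(\max_{\overline{\mathcal S}}h)-\log h$ satisfies statement 3 of Theorem 1.

Conversely, suppose that a feedback enforces $\mathcal S$ and that $\mathrm dh\cdot f<0$ at the origin of a chart for some constant $w\in\mathcal D$. On a small set $\{|b|\le r,\ |v|\le r\}$, the velocity $\dot b$ is bounded and $\dot h_0\le-\delta<0$, whatever the input. Choose $b_\varepsilon\to0$ with $h_0(b_\varepsilon)=\varepsilon$, and put $t_\varepsilon\triangleq2\varepsilon/\delta$. A solution that starts with $b=b_\varepsilon$ and remains in this set has $h_0<0$ at time $t_\varepsilon$.

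If the sign is negative, start at $(b_\varepsilon,0)$. Invariance gives $|v|^2<h_0\le\varepsilon$. For small $\varepsilon$, the solution therefore remains in the chart until $t_\varepsilon$, when $h<0$. This is a contradiction.

If the sign is positive, the shell $\{|b|\le r',\ r/4\le|v|\le r\}$ is a compact subset of $\mathcal S$ for small $r'$. The closed-loop speed is bounded on it. For small $\varepsilon$, all solutions starting in $\{b_\varepsilon\}\times\{|v|\le r/2\}\subset\mathcal S$ thus remain in the chart until $t_\varepsilon$. Those starting with $|v|=r/2$ move by $O(\varepsilon)$. By the Brouwer degree, one of the solutions has $v=0$ at time $t_\varepsilon$. There $h=h_0<0$, again a contradiction. ∎

### C. Higher Relative Degree

Consider the cascade
$$\dot x=f(x,w)+\sum_{i=1}^m(v_1)_i\,g_i(x),\qquad \dot v_j=F_j+G_jv_{j+1},\quad j=1,\dots,r,\tag{14}$$
where $v_j\in\mathbb R^m$ and $v_{r+1}=u$. Each $F_j$ is a smooth function of $(x,v_1,\dots,v_j,w)$. Each $G_j$ is a smooth nonsingular matrix function of $(x,v_1,\dots,v_j)$.

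**Corollary 2.** If $\mathcal S$ is enforceable for (1), then $\mathcal S\times\mathbb R^{mr}$ is enforceable for (14). Under Assumption 1, the set $\mathcal S\times\mathbb R^{mr}$ is enforceable if and only if (11) holds.

*Proof.* Let $k$ enforce $\mathcal S$, and take $V$ from Proposition III.1 for the closed loop. For $r=1$, the function $V(x)+|v_1-k(x)|^2$ is a lifting function on $\mathcal S\times\mathbb R^m$. Its critical points for the new input satisfy $v_1=k(x)$, and there its derivative along the drift is at most one. Proposition III.2 applies. Induction on $r$ proves the first claim.

The necessity argument in Theorem 2 uses the dynamics only through $\pi\dot x=\pi f(x,w)$, which also holds for (14). This proves the second claim. ∎

**Remark 3.** The system in [1] has $\dot x_1=g_1(x_1)x_2$, where $g_1$ is a matrix and $x_2$ is fully actuated. For data that are smooth up to the boundary, (11) holds for the box by choosing $x_2'=0$. Corollary 2 then permits any number of additional unconstrained levels.

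If a third level is actuated in place of $x_2$, the point $x'$ in (11) can differ from $x$ only in $x_3$. This is also the case when that level is bounded and the input enters through it alone. The test for the resulting three-level box fails on every $x_1$-face on which the corresponding row of $g_1$ is not identically zero. The extension to higher relative degree suggested in [1] therefore does not hold for boxes that bound all three levels, except when these rows vanish.

## V. Application to Safe Attitude Control

Consider a vehicle that moves at constant speed $a>0$ along its first body axis. Its attitude is given by the 3-2-1 Euler angles $q=(\phi,\theta,\psi)$, and its lateral position in a corridor is $b$. Only the body rates $\omega_1,\omega_2$ are commanded. The third body rate $w_1$ and the crosswind $w_2$ are unknown, with $|w_i|\le\bar w_i$ and $\bar w_1>0$. The dynamics are
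$$\dot q=\omega_1g_1+\omega_2g_2+w_1g_3,\qquad \dot b=a\cos\theta\sin\psi+w_2,$$
where
$$g_1=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad g_2=\begin{bmatrix}\sin\phi\tan\theta\\\cos\phi\\\sin\phi\sec\theta\end{bmatrix},\qquad g_3=\begin{bmatrix}\cos\phi\tan\theta\\-\sin\phi\\\cos\phi\sec\theta\end{bmatrix}.$$
The safe set is the box
$$|\phi|<\bar\phi,\qquad|\theta|<\bar\theta,\qquad|\psi|<\bar\psi,\qquad|b|<\bar b,$$
with all three angular bounds in $(0,\pi/2)$.

The CBF condition fails for this box. At the points of the face $\psi=\bar\psi$ with $\phi=0$, the yaw angle satisfies $\dot\psi=w_1\sec\theta$ for every input. Passing to a smaller closed box does not help. For constant $w_1\ne0$ there is no equilibrium, so no locally Lipschitz static feedback keeps a nonempty compact convex subset invariant. A related obstruction for a two-input satellite appears in [12].

However, $[g_1,g_2]=\partial_\phi g_2=g_3$, so Assumption 1 holds with $\mathcal E=\mathbb R^3\times\{0\}$. Only the faces $b=\pm\bar b$ enter (11). On the closed attitude box, the extreme values of $\cos\theta\sin\psi$ are $\pm\sin\bar\psi$. By Theorem 2, the entire open box is enforceable if and only if
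$$\bar w_2\le a\sin\bar\psi.$$
The bound $\bar w_1$ on the uncontrolled rate does not appear. By Corollary 2, the same condition is necessary and sufficient when $\omega_1,\omega_2$ are unconstrained states driven by two torques.

## VI. Conclusions

For smooth control-affine systems with unbounded inputs, a smooth static feedback can keep an open set invariant exactly when it could do so with all input brackets available as inputs. The topological obstructions for compact sets thus do not limit the use of brackets in constraint lifting. Under Assumption 1 or Assumption 2, a boundary inequality decides whether the feedback exists. Outside these settings, the characterization requires a lifting function, as in Theorem 1.

The construction can produce large and rapidly varying gains near the boundary. Input saturation, sampling, and measurement errors are not covered.

## Appendix A: Proof of Proposition III.4

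Let
$$T\triangleq\partial_\zeta+\nu(\xi_2\partial_{\xi_1}-\xi_1\partial_{\xi_2}).$$
Its flow is a screw motion that preserves $\alpha$, and $\alpha(T)=1+\nu|\xi|^2/2$. At time $2\pi/\nu$, this flow is translation of $\zeta$ by $2\pi/\nu$.

Choose a smooth cutoff $\chi$ that equals one on $[0,\frac32]$ and zero on $[2,\infty)$. Define
$$\eta\triangleq\chi(|\xi|)(\xi_1\sin\nu\zeta+\xi_2\cos\nu\zeta),\qquad\Xi\triangleq\eta\,\partial_\zeta+(Y_2\eta)Y_1-(Y_1\eta)Y_2.$$
Note that
$$\mathrm d\alpha=-\mathrm d\xi_1\wedge \mathrm d\xi_2,\qquad \mathrm d\eta=(Y_1\eta)\,\mathrm d\xi_1+(Y_2\eta)\,\mathrm d\xi_2+(\partial_\zeta\eta)\,\alpha.$$
By Cartan's formula, $\Xi$ is the unique vector field with $\alpha(\Xi)=\eta$ along which the Lie derivative of $\alpha$ is a multiple of $\alpha$. Since $T\eta=0$, uniqueness implies that the flow of $T$ preserves $\Xi$.

The field $\Xi$ is bounded and vanishes for $|\xi|\ge2$. Its flow is therefore complete, commutes with the flow of $T$, and multiplies $\alpha$ by a positive function.

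On the segment $\{\xi_2=\zeta=0,\ |\xi_1|\le1\}$, direct evaluation gives $\Xi=(1+\nu\xi_1^2/2)\,\partial_{\xi_1}$. The flow thus takes $(-1,0,0)$ to the origin at some time $t_1>0$. Set $\Phi_s\triangleq\exp(st_1\Xi)$. Properties 1 and 2 follow.

Evaluating $\Phi_s^*\alpha=c_s\alpha$ on $T$ gives $c_s\,\alpha(T)=\alpha(T)\circ\Phi_s$. The right side equals one when the image point lies on the axis, which proves the formula for $c_s$. Finally, the axis is the $T$-orbit of the origin. Its preimage under $\Phi_1$ is the $T$-orbit of $(-1,0,0)$, which is a helix in $\{|\xi|=1\}$. ∎

## Appendix B: Derivatives in Tube Coordinates

On $\Sigma$, $E_iV=0$ and $E_i=\partial_{y_i}$. Taylor's formula along the flow of $y_1E_1+y_2E_2$ gives
$$V=z+\tfrac12\sum_{i,j}y_iy_jE_iE_jV(\bar x)+O(|y|^3),\qquad E_iV=\sum_jy_jE_jE_iV(\bar x)+O(|y|^2),$$
with smooth remainders. The first expansion implies $\mathrm dz=\mathrm dV+O(|y|)$. Applying $E_i$ to it gives
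$$E_iV=E_iz+\tfrac12\sum_jy_j(E_iE_jV+E_jE_iV)(\bar x)+O(|y|^2).$$
Comparison with the second expansion yields
$$E_iz=\tfrac12\sum_jy_j[E_j,E_i]V(\bar x)+O(|y|^2).$$
Since $[E_1,E_2]V=1$ on $\Sigma$, this proves (8). The same identity gives $Y_i\zeta=\frac12\sum_j\xi_j[E_j,E_i]V(\bar x)$. Adding the derivative of the quadratic part of $M_{\bar x}$ proves (9).
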